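# Finding Potential Support Vectors in Non-Separable Classification Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study which training data a Support Vector Machine must keep in order to be retrained exactly when new examples arrive. Varagnolo et al. characterized the Potential Support Vectors under the hypothesis that present and future data are separable. We replace separability with an arbitrary budget on the total slack, and prove that an example can become a Support Vector if and only if the value of one linear program does not exceed the budget. The earlier theorem is the case of zero budget. We then identify the smallest lossless subset of the data, together with a summary that every lossless memory must determine, and we give an output-sensitive algorithm for this summary. For $n$ noisy examples and spare budget $\Gamma$, the summary has order $\sqrt{n\Gamma}$ points, while every lossless subset has order $n$. Finally, we derive the exact condition for machines whose penalty parameter is frozen in advance, and prove that checking it is NP-hard.**

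***Index Terms*—Non-separable datasets, soft margin, Potential Support Vectors, lossless data reduction, Linear Programming, NP-hardness.**

## I. Introduction

Support Vector Machines (SVMs) are often trained on data that arrive over time or are held by different agents. One would then like to forget as many examples as possible. Keeping only the current Support Vectors (SVs) is not enough, since new data can move the margin onto an example that is inactive today.

The guarantees in the literature are of two kinds. Those of the first kind concern hard margins. In [1], Varagnolo, Del Favero, Dinuzzo, Schenato and Pillonetto call an example a Potential Support Vector (PSV) if some future data turn it into a SV. Assuming that the data remain separable, they prove that the PSVs are the examples whose constraint is active somewhere on the version space. The recent work [2] derives exact reductions through vector optimization, again for separable data.

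Guarantees of the second kind allow soft margins, but give only sufficient conditions for discarding. One such condition appears in [3]. The screening rules of [4], [5] enclose the unknown solution in a region and remove the examples that are inactive throughout it, and [6] makes these rules robust to reweighting. In [7] the region is a level set, and one constrained problem is solved per example. The methods of [8], [9] accelerate training on a fixed dataset by merging examples whose residuals have the same sign.

For soft margins and unrestricted future data, every example is a PSV, and [1, Sec. VIII] therefore resorts to a heuristic. We know of no exact result between this extreme and separability.

**Question 1** If a given amount of non-separability is tolerated, which examples can become SVs, and what is the least information needed for exact retraining?

We measure non-separability by the total slack. Our main result, Prop. 7, extends the characterization of [1] from zero slack to every slack budget. Its "only if" part is a level-set argument in the spirit of [7]. The new part is the converse, which rests on an exact description of the classifiers that future data can make optimal (Lemma 5). Building data from optimality conditions is an idea from machine teaching [10] and data poisoning [11]. Here the construction must also stay within the budget. The same lemma yields the minimal memory (Prop. 11) and the exact condition for a frozen penalty (Prop. 16).

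Secs. II and III fix the notation and the problem. Sec. IV gives the characterizations, and Sec. V gives an algorithm and the size of its output. Secs. VI and VII treat kernels and frozen penalties, and Sec. VIII concludes. Proofs are in the Appendix.

## II. Notation

- A dataset $\mathcal D=\{(x_j,y_j)\}_{j=1}^n$ is a finite multiset in $\mathbb R^d\times\{\pm1\}$. Unions keep multiplicities.
- $n_0$ is the size of the smaller class, and $R:=\max_j\|x_j\|$.
- A classifier is a pair $f=(w,b)\in\mathbb R^{d+1}$, with $f(x):=w^Tx+b$.
- $\tilde x:=(x,1)$, $a_j:=y_j\tilde x_j$, and $m_j(f):=y_jf(x_j)=a_j^Tf$.
- $\mathcal B_j:=\{f \mid m_j(f)=1\}$.
- $\xi_j(f):=\max\{0,1-m_j(f)\}$ is the slack of example $j$, which is a *violator* of $f$ if $\xi_j(f)>0$.
- $H_{\mathcal D}(f):=\sum_j\xi_j(f)$ is the total slack, and $L_{\min}(\mathcal D):=\min_f H_{\mathcal D}(f)$.

## III. Soft-Margin Support Vector Classification

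The support vector classifier with slack budget $L\ge0$ solves [12, Sec. 12.2]

$$\min_f\ \|w\|\quad\text{s.t.}\quad f\in\mathcal C(\mathcal D):=\{f\mid H_{\mathcal D}(f)\le L\}.\tag{1}$$

We denote its solution set by $\mathrm{Sol}(\mathcal D)$. For $L=0$ this is the hard-margin SVM, and $\mathcal C(\mathcal D)$ is the version space. The penalized form, with $C>0$, is

$$\min_f\ \tfrac12\|w\|^2+C\,H_{\mathcal D}(f).\tag{2}$$

In both problems, example $i$ is a SV of a solution $f$ if $m_i(f)\le1$. The following assumption is in force throughout.

**Assumption 2** $L_{\min}(\mathcal D)\le L<2n_0$. Future datasets $\mathcal E$ are *admissible*, i.e., $L_{\min}(\mathcal D\cup\mathcal E)\le L$.

For $L=0$ this is Assumption 3 of [1]. In general it says only that (1) stays feasible and is not trivial. Indeed, $2n_0$ is the least total slack of a constant classifier, so $L<2n_0$ means that $w\ne0$ on $\mathcal C(\mathcal D)$.

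**Definition 3** Example $i$ is a *PSV* if, for some admissible $\mathcal E$, it is a SV of some $f\in\mathrm{Sol}(\mathcal D\cup\mathcal E)$. Otherwise it is *discardable*.

**Definition 4** A dataset $\mathcal D'$ is *lossless* for $\mathcal D$ if $\mathrm{Sol}(\mathcal D'\cup\mathcal E)=\mathrm{Sol}(\mathcal D\cup\mathcal E)$ for every admissible $\mathcal E$.

## IV. Characterization of the Potential Support Vectors

### A. Characterization in the space of the classifiers

We first determine when a classifier can be made optimal without adding slack.

**Lemma 5** Let $\mathcal A$ be a dataset, $C>0$, and $f=(w,b)$ with $w\neq0$. Let $N^+$ and $N^-$ count the positive and negative violators of $f$ in $\mathcal A$. Let $g$ be the component of $\sum_{j\text{ violator}}y_jx_j$ orthogonal to $w$, and set

$$\sigma:=\tfrac12\left(\|w\|^2/C+H_{\mathcal A}(f)\right).$$

There is a dataset $\mathcal E$ with $H_{\mathcal E}(f)=0$ such that $f$ solves (2) on $\mathcal A\cup\mathcal E$ if and only if

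$$\sigma\ge\max\{N^+,N^-\},\qquad\text{and } g=0\text{ in case }\sigma=N^+=N^-.\tag{3}$$

When (3) holds, $f$ becomes the unique solution after adding $\lfloor\sigma-N^\pm\rfloor+1$ copies of $(z_\pm,\pm1)$, where, with the convention $0/0=0$,

$$z_\pm:=\frac{\pm1-b}{\|w\|^2}\,w\ \mp\ \frac{g}{2\sigma-N^+-N^-}.\tag{4}$$

In (1) the multiplier $C$ adapts to the data. This freedom makes the whole feasible set reachable.

**Proposition 6** For every $f\in\mathcal C(\mathcal D)$ there are $C>0$ and a dataset $\mathcal E$, with at most three distinct examples, such that $H_{\mathcal D\cup\mathcal E}(f)=L$ and $f$ is the unique solution of both (1) and (2) on $\mathcal D\cup\mathcal E$. One can also require either of the following:

- $|\mathcal E|\le2n+5$;
- all inputs of $\mathcal E$ have norm less than $\rho$, for any prescribed $\rho>R\,\frac{2n_0+L}{2n_0-L}$.

We now associate to each example the *threshold*

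$$\tau_i:=\min\{H_{\mathcal D}(f)\mid m_i(f)\le1\}.\tag{5}$$

This is the value of a Linear Program (LP), and it does not depend on $L$.

**Proposition 7 (main result)** The following are equivalent:

1) example $i$ is a PSV;
2) for some $\mathcal E$ and some $C>0$, example $i$ is a SV of a solution of (2) on $\mathcal D\cup\mathcal E$ whose total slack is at most $L$;
3) $\tau_i\le L$.

The equivalence persists if future inputs are confined to the ball of radius $\rho$ in Prop. 6.

For $L=0$, condition 3 reads $\mathcal B_i\cap\mathcal C(\mathcal D)\neq\emptyset$, which is [1, Prop. 5]. At the other end, the constant classifiers $\pm1$ show that $\tau_i\le2n_0$ for all $i$. The thresholds thus describe the entire transition from the separable regime to the regime where nothing is discardable.

With zero budget, one future example suffices to activate any PSV [1, Cor. 6]. With a positive budget, the linear bound of Prop. 6 has the right order.

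**Example 8** Let $d=L=1$. Take one negative input at $-1$ and $n-1$ distinct positive inputs in $[1,1+1/n]$. The largest input is a PSV, but turning it into a SV takes at least $n-3$ future examples.

### B. Characterization in the space of the inputs

As in [1], let $\Delta_{ij}:=y_iy_j(x_i-x_j)$.

**Proposition 9** For every $i$,

$$\tau_i=2\max\Big\{\sum_{j:\,y_j\ne y_i}\alpha_j\ \Big|\ \alpha\in[0,1]^n,\ \sum_j\alpha_j\Delta_{ij}=0,\ \sum_jy_iy_j\alpha_j\ge0\Big\}.$$

Hence example $i$ is discardable exactly when the vectors $\Delta_{ij}$ can be balanced with weights in $[0,1]$ so that the opposite class receives weight greater than $L/2$, and the class of $i$ receives at least as much.

### C. Characterization of the smallest lossless memory

Suppose that $L>L_{\min}(\mathcal D)$. Then $\mathcal C^\circ(\mathcal D):=\{f\mid H_{\mathcal D}(f)<L\}$ is open, convex and non-empty.

**Definition 10** Let $\mathcal T$ be the multiset of examples for which $\mathcal B_j$ meets $\mathcal C^\circ(\mathcal D)$. Let $\mathcal U$ be the multiset of examples that are violators throughout $\mathcal C^\circ(\mathcal D)$. The *summary* of $\mathcal D$ is

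$$\Sigma(\mathcal D):=(\mathcal T,u^+,u^-,s),$$

where $u^\pm$ are the class sizes in $\mathcal U$ and $s:=\sum_{j\in\mathcal U}y_jx_j$.

**Proposition 11** Let $L>L_{\min}(\mathcal D)$.

1) A dataset $\mathcal D'$ is lossless if and only if $L_{\min}(\mathcal D')<L$ and $\Sigma(\mathcal D')=\Sigma(\mathcal D)$.
2) The unique smallest lossless subset of $\mathcal D$ is $\mathcal T\cup\mathcal U=\{j\mid\tau_j<L\}$.
3) Let $\widehat{\mathcal D}$ consist of $\mathcal T$ and, for each class, $u^\pm$ copies of the centroid of that class in $\mathcal U$. Then $\widehat{\mathcal D}$ is lossless, and no lossless dataset has fewer distinct examples.

By item 1, any memory that permits exact retraining determines $\Sigma(\mathcal D)$, whatever its encoding. The proof shows that $\mathcal C(\widehat{\mathcal D}\cup\mathcal E)=\mathcal C(\mathcal D\cup\mathcal E)$ for every $\mathcal E$. Thus the reduction can be repeated along a stream, reduced datasets can be merged, and an exceeded budget is always detected.

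For $L=0$, call an example *essential* if $\mathcal B_j$ supports a facet of $\mathcal C(\mathcal D)$. These examples form the smallest set with the same version space, a notion familiar from selective classification [13].

**Proposition 12** Let $L=0$. A subset of $\mathcal D$ is lossless if and only if it contains a copy of every essential example.

The PSVs of [1] can therefore be far from minimal. For instance, take the positive inputs $(1,1),(2,1),\dots,(n-1,1)$ and the negative input $(0,-1)$. The classifier $w=(0,1)$, $b=0$ shows that all $n$ examples are PSVs. At most three are essential, since the two extreme positive constraints imply the other positive ones.

## V. Numerical Computation of the Summary

The PSVs can be found for all budgets at once by solving the $n$ LPs (5). For the summary, smaller LPs suffice. We adapt Clarkson's ray-shooting method for redundant constraints [14].

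Fix $f_0\in\mathcal C^\circ(\mathcal D)$, e.g., a minimizer of $H_{\mathcal D}$. For an index set $S$, define the convex function

$$G_S(f):=\sum_{j\in S}\xi_j(f)+\sum_{j\notin S,\ m_j(f_0)<1}\big(1-m_j(f)\big)\ \le\ H_{\mathcal D}(f).$$

**Algorithm 1** Computation of $\Sigma(\mathcal D)$

1. Set $S=\{j\mid m_j(f_0)=1\}$.
2. For $i=1,\dots,n$, while $i\notin S$ and some $f\in\mathcal B_i$ has $G_S(f)<L$:
   - move from $f_0$ toward $f$ until a hyperplane $\mathcal B_j$ with $j\notin S$ is first met;
   - add $j$ to $S$.
3. Return $\mathcal T=S$ and $\mathcal U=\{j\notin S\mid m_j(f_0)<1\}$.

### A. Computational complexity

**Proposition 13** Algorithm 1 is correct. With $t=|\mathcal T|$, it solves at most $n+t$ LPs, each with $O(d+t)$ variables and $O(t+1)$ constraints. It uses $O(nd(t+1))$ further arithmetic operations.

### B. Size of the output

Let $d$ be fixed, and let the examples be i.i.d. Assume that $P(x\in\mathrm dx,\ y=\pm1)=p_\pm(x)\,\mathrm dx$, with $p_\pm$ continuous and compactly supported. Assume also that the expected slack has a minimizer $f_*=(w_*,b_*)$ with $w_*\ne0$, and that each $p_\pm$ is positive somewhere on its hyperplane $\{f_*(x)=\pm1\}$. These conditions are of the type used in [15].

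Let $\nu$ be the measure with surface density $p_\pm/\|w_*\|$ on the two hyperplanes, and let $\kappa$ be its total mass. The matrix $Q:=\int\tilde x\tilde x^T\mathrm d\nu$ is positive definite, because no non-zero affine function vanishes on open pieces of two parallel hyperplanes.

**Proposition 14** Let $L=L_{\min}(\mathcal D)+\Gamma_n$, where $\Gamma_n\to\infty$ and $\Gamma_n/n\to0$. Then $L<2n_0$ with probability tending to one. Moreover, in probability,

$$\frac{|\mathcal T|}{\sqrt{n\Gamma_n}}\to\sqrt8\int\sqrt{\tilde x^TQ^{-1}\tilde x}\ \mathrm d\nu\ \le\ \sqrt{8\kappa(d+1)},\qquad\frac{|\mathcal U|}{n}\to P\big(yf_*(x)<1\big)>0.$$

Discarding alone must therefore retain a constant fraction of the data, while $\widehat{\mathcal D}$ has $o(n)$ distinct examples.

## VI. Extension to the Nonlinear Case

Let $\psi$ map the inputs into a Hilbert space $\mathbb H$, and let $K$ be the Gram matrix. Then (5) remains an LP, with $w^Tx_j$ replaced by $(Kc)_j$, $c\in\mathbb R^n$. The proofs of Props. 6 and 7 use only inner products, so both results hold if future examples may be arbitrary vectors of $\mathbb H$.

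The vectors (4), like the future example built in [1], need not lie in the range of $\psi$. If only genuine inputs are allowed, $\tau_i>L$ still certifies discardability, but we do not claim the converse. For hard margins, the smallest lossless subset can be identified with genuine inputs.

**Proposition 15** Let $L=0$. Suppose that each $x_j$ is interior to a segment of the input domain along which $\psi$ has a non-zero derivative at $x_j$. Then Prop. 12 holds in $\mathbb H$, even when future examples must be genuine inputs.

This covers Gaussian and inhomogeneous polynomial kernels on open domains.

## VII. Machines with a Frozen Penalty

Condition 2 of Prop. 7 allows $C$ to be tuned at retraining time. Call example $i$ a *$C$-PSV* if that condition holds for a prescribed $C$. Every $C$-PSV is a PSV, so the LP test remains safe. To obtain an exact condition, take $\mathcal A=\mathcal D$ in Lemma 5 and set

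$$M(f):=\max\big\{N^+,\ N^-,\ \min\{N^+,N^-\}+1\big\},$$

$$\Lambda_C(f):=\begin{cases}H_{\mathcal D}(f)&\text{if (3) holds,}\\ 2M(f)-\|w\|^2/C&\text{otherwise.}\end{cases}$$

**Proposition 16** Let $w\ne0$. The minimum of $H_{\mathcal D\cup\mathcal E}(f)$, over all $\mathcal E$ such that $f$ solves (2) on $\mathcal D\cup\mathcal E$, equals $\Lambda_C(f)$. Hence example $i$ is a $C$-PSV if and only if some $f$ with $w\neq0$ satisfies $m_i(f)\le1$ and $\Lambda_C(f)\le L$.

The condition now involves the number of violators, and this changes its complexity.

**Proposition 17** Given $\mathcal D$, $i$, $C$ and $L$, it is NP-hard to decide whether example $i$ is a $C$-PSV. This holds even if $\mathcal D$ is separable and its inputs have entries in $\{0,-1,-2\}$. It is also NP-hard to approximate

$$\tau_i^C:=\inf\{\Lambda_C(f)\mid w\ne0,\ m_i(f)\le1\}$$

within any constant factor.

## VIII. Conclusions

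Exact discardability does not require separability. One LP per example gives the slack budget at which that example becomes a PSV. When some budget is left, the information needed for retraining consists of the examples that can cross the margin, two counts and one vector. Freezing the penalty still allows an exact condition, but makes it NP-hard to check.

Two cases are not settled here: the necessity of the LP test for kernels with genuine future inputs, and the minimal memory when $L=L_{\min}(\mathcal D)>0$.

## Appendix

**Proof (of Lemma 5)** A classifier $f$ solves (2) on a dataset if and only if there are multipliers $\alpha_j\in[0,1]$ such that

$$\alpha_j=1\ \text{ if } m_j(f)<1,\qquad\alpha_j=0\ \text{ if } m_j(f)>1,\qquad\sum_j\alpha_jy_j=0,\tag{6}$$

and $w=Cv$, where $v:=\sum_j\alpha_jy_jx_j$. Conditions (6) alone imply

$$w^Tv=\sum_j\alpha_jm_j(f)=\sum_j\alpha_j-H(f),\tag{7}$$

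where $H$ is the total slack on that dataset. If $H_{\mathcal E}(f)=0$, then $\sigma$, $N^\pm$ and $g$ are the same for $\mathcal A$ and $\mathcal A\cup\mathcal E$.

(a) *Necessity.* From $w=Cv$ and (7) we get $\sum_j\alpha_j=2\sigma$. By (6), the multipliers of each class sum to $\sigma$, so $\sigma\ge N^\pm$. If $\sigma=N^+=N^-$, only the violators have non-zero multipliers, and $w=Cv$ forces $g=0$.

(b) *Sufficiency.* Let $\beta_\pm:=\sigma-N^\pm\ge0$, and note that $f(z_\pm)=\pm1$. Give multiplier 1 to the violators and 0 to the rest of $\mathcal A$. Give multiplier $\beta_\pm/(\lfloor\beta_\pm\rfloor+1)<1$ to each copy of $(z_\pm,\pm1)$. Each class has total $\sigma$, so (6) holds.

By (4), the component of $\beta_+z_+-\beta_-z_-$ orthogonal to $w$ is $-g$. Hence $v$ is parallel to $w$. By (7), $w^Tv=2\sigma-H_{\mathcal A}(f)=\|w\|^2/C$. Therefore $w=Cv$, and $f$ is optimal.

(c) *Uniqueness.* By strict convexity, all solutions of (2) share the same $w$. By the saddle-point property, they all satisfy (6) with the same multipliers. The added examples have multipliers below 1, so they violate no solution $(w,b')$. The point $z_+$ gives $b'\ge b$, and $z_-$ gives $b'\le b$. ■

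**Proof (of Prop. 6)** By Assumption 2, $w\ne0$. Let $\delta:=L-H_{\mathcal D}(f)\ge0$ and $k\ge1$. Form $\mathcal A$ by adding to $\mathcal D$ $k$ copies of the positive example with input

$$z_0:=\frac{1-\delta/k-b}{\|w\|^2}\,w.$$

Each copy has slack $\delta/k$, so $H_{\mathcal A}(f)=L$. As $C$ varies, $\sigma$ ranges over $(L/2,\infty)$. Choose $C$ so that $\sigma>\max\{N^+,N^-\}$, and add the examples of Lemma 5. Let $\mathcal E$ collect everything that was added. Then $f$ is the unique solution of (2) on $\mathcal D\cup\mathcal E$, with total slack $L$.

If $f'$ is feasible for (1) on $\mathcal D\cup\mathcal E$ and $\|w'\|\le\|w\|$, its objective in (2) is at most that of $f$. Thus $f'=f$, and $\mathrm{Sol}(\mathcal D\cup\mathcal E)=\{f\}$.

(a) *Cardinality.* Take $k=1$. Then $N^\pm\le n$ and $L/2<n$, so we may take $\sigma=n+1$. This gives $|\mathcal E|\le1+2(n+2)$.

(b) *Norms.* Let $\theta:=L/n_0<2$. The least slacks $\theta_+,\theta_-$ of $f$ in the two classes of $\mathcal D$ satisfy $\theta_++\theta_-\le\theta$. The examples attaining them give

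$$1-b\le R\|w\|+\theta_+,\qquad1+b\le R\|w\|+\theta_-.$$

Adding these yields $\|w\|\ge(2-\theta)/(2R)$. Hence

$$\frac{|\pm1-b|}{\|w\|}\le\frac{1+|b|}{\|w\|}\le R+\frac{\theta}{\|w\|}\le R\,\frac{2+\theta}{2-\theta}<\rho.$$

First take $k$ so large that $\|z_0\|<\rho$. This fixes $g$ and $N^\pm$. Then let $C\to0$. The last term of (4) tends to zero, so eventually $\|z_\pm\|<\rho$. ■

**Proof (of Prop. 7)** Under 1 or 2, some $f$ has $m_i(f)\le1$ and $H_{\mathcal D}(f)\le H_{\mathcal D\cup\mathcal E}(f)\le L$. This gives 3. Under 3, a minimizer of (5) lies in $\mathcal C(\mathcal D)$. Applying Prop. 6 to it gives 1 and 2, with inputs in the prescribed ball if required. ■

**Proof (of Example 8)** Let $x_i$ be the largest input. The classifier with $f(-1)=-1$ and $f(x_i)=1$ has $0<w\le1$, so its total slack is less than 1. Hence $\tau_i<1$.

Now let $f\in\mathrm{Sol}(\mathcal D\cup\mathcal E)$ with $m_i(f)\le1$. If $w\le0$, the slacks at $-1$ and $x_i$ sum to at least 2, which is infeasible. So $w>0$, and the other $n-2$ positive examples are violators. If $\mathcal D\cup\mathcal E$ had fewer than $n-2$ negative examples, a small increase of $b$ would bring the total slack below $L$. One could then shrink $w$, contradicting optimality. ■

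**Proof (of Prop. 9)** Write $H_{\mathcal D}(f)=\max_{\alpha\in[0,1]^n}\sum_j\alpha_j(1-a_j^Tf)$. The LP (5) is feasible and bounded, so duality gives

$$\tau_i=\max\Big\{\sum_j\alpha_j-\lambda\ \Big|\ \alpha\in[0,1]^n,\ \lambda\ge0,\ \sum_j\alpha_ja_j=\lambda a_i\Big\}.$$

The last coordinate of the equality says that $\lambda=\sum_jy_iy_j\alpha_j$. After this substitution, the objective becomes $2\sum_{y_j\ne y_i}\alpha_j$, and the other coordinates become $\sum_j\alpha_j\Delta_{ij}=0$. ■

**Proof (of Prop. 11)** Write $\mathcal C$ and $\mathcal C^\circ$ for the sets associated with $\mathcal D$.

(a) *If a finite convex function $G$ equals $H_{\mathcal D}$ on $\mathcal C^\circ$, then $G=H_{\mathcal D}$ on $\mathcal C$ and $\{G\le L\}=\mathcal C$.*

The first claim follows by continuity, since $\mathcal C$ is the closure of $\mathcal C^\circ$. For the second, suppose that $f\notin\mathcal C$ and $G(f)\le L$. Take $f_0\in\mathcal C^\circ$. The open segment from $f_0$ to $f$ contains a point $h$ with $H_{\mathcal D}(h)=L$, and thus $G(h)=L$. But $G(f_0)<L$ and convexity give $G(h)<L$, a contradiction.

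(b) *$\mathcal D'$ is lossless if and only if $H_{\mathcal D'}=H_{\mathcal D}$ on $\mathcal C^\circ$.*

If the equality holds, (a) gives, for every $\mathcal E$,

$$\mathcal C(\mathcal D'\cup\mathcal E)=\{f\in\mathcal C\mid H_{\mathcal D}(f)+H_{\mathcal E}(f)\le L\}=\mathcal C(\mathcal D\cup\mathcal E).$$

Conversely, let $\mathcal D'$ be lossless and $f\in\mathcal C^\circ$. Take $\mathcal E$ from Prop. 6, so that $f\in\mathrm{Sol}(\mathcal D'\cup\mathcal E)$. The budget must be exhausted at $f$, since otherwise $w\neq0$ could be shrunk. Hence $H_{\mathcal D'\cup\mathcal E}(f)=L=H_{\mathcal D\cup\mathcal E}(f)$, and so $H_{\mathcal D'}(f)=H_{\mathcal D}(f)$.

(c) *Item 1.* Since $\mathcal C^\circ$ is connected, the examples outside $\mathcal T\cup\mathcal U$ have $m_j>1$ throughout it. On $\mathcal C^\circ$ we therefore have

$$H_{\mathcal D}(f)=\sum_{j\in\mathcal T}\xi_j(f)+(u^++u^-)-w^Ts-b\,(u^+-u^-).\tag{8}$$

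Suppose that the summaries agree. Let $G$ be the right side of (8), and apply (a) to both datasets. This gives $\mathcal C(\mathcal D')=\mathcal C$, with $H_{\mathcal D'}=G=H_{\mathcal D}$ on this set. By (b), $\mathcal D'$ is lossless.

Conversely, let $\mathcal D'$ be lossless. By (a) and (b), both datasets have the same set $\mathcal C^\circ$ and the same total slack on it. It remains to recover the summary from this function.

Its points of non-differentiability in $\mathcal C^\circ$ form the union of the sets $\mathcal B_j\cap\mathcal C^\circ$, $j\in\mathcal T$. Each of these is a non-empty relatively open piece of a hyperplane, so the hyperplanes are determined. The hyperplane $\{a_j^Tf=1\}$ determines $a_j$, and hence $(x_j,y_j)$. At a point lying on just one of the hyperplanes, the gradient jumps by $a_j$ times the multiplicity of the example. Thus $\mathcal T$ is determined. Subtracting its contribution from (8) leaves an affine function on an open set, whose coefficients determine $u^\pm$ and $s$.

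(d) *Item 2.* By (b), a subset is lossless exactly when every omitted example has zero slack throughout $\mathcal C^\circ$. Since $\mathcal C^\circ$ is open and $a_j\ne0$, this means that $m_j>1$ throughout $\mathcal C^\circ$. This is equivalent both to $j\notin\mathcal T\cup\mathcal U$ and to $\tau_j\ge L$.

(e) *Item 3.* The margin of a centroid is the average of the margins it replaces, so it is below 1 on $\mathcal C^\circ$. Hence $H_{\widehat{\mathcal D}}$ equals (8) there, and $\widehat{\mathcal D}$ is lossless by (b). By item 1, every lossless dataset contains $\mathcal T$, and at least one further distinct example of each class with $u^\pm>0$. ■

**Proof (of Props. 12 and 15)** We argue in feature space. Prop. 12 is the case $\psi(x)=x$.

The polyhedron $\mathcal C(\mathcal D)$ has non-empty interior, as one sees by doubling a feasible classifier. Its constraints involve only the finite-dimensional span of the $a_j$. It is therefore defined by its facet inequalities, which proves sufficiency.

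For necessity, let $\mathcal S\subseteq\mathcal D$ contain no copy of the essential example $j$. Let $l$ range over the examples that are not copies of $j$. Take $f$ in the relative interior of the facet, and set $h:=f-y_j$. Then $h(x_j)=0$ and $y_lh(x_l)=m_l(f)-y_ly_j>0$ for all $l$.

Let $\psi'\ne0$ be the derivative of $\psi$ at $x_j$ along the segment. Adding to $h$ a small multiple of $\langle\psi',\psi(\cdot)-\psi(x_j)\rangle$ preserves these properties. We may thus assume that $h$ has a non-zero derivative at $x_j$ along the segment. Then there are inputs $z$ on the segment, arbitrarily close to $x_j$, with $y_jh(z)<0$.

Let $\mathcal E=\{(z,-y_j)\}$. For small $\delta>0$, the function $h+\delta y_j$ strictly separates $\mathcal D\cup\mathcal E$, so $\mathcal E$ is admissible. The solution on $\mathcal D\cup\mathcal E$ has

$$\|w\|\ge2/\|\psi(z)-\psi(x_j)\|,$$

which diverges as $z\to x_j$. On the other hand, let $\delta_0:=\frac12\min_ly_lh(x_l)$. The classifier $(h-\delta_0y_j)/\delta_0$ is feasible for $\mathcal S\cup\mathcal E$ and does not depend on $z$. The two solutions therefore differ for $z$ close to $x_j$. ■

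**Proof (of Prop. 13)** Initially $S\subseteq\mathcal T$. In step 2 a hyperplane is always met, at the latest $\mathcal B_i$. Let $h$ be the first meeting point. No $1-m_j$ with $j\notin S$ changes sign between $f_0$ and $h$, so $H_{\mathcal D}(h)=G_S(h)$. Since $G_S(f_0)<L$ and $G_S(f)<L$, convexity gives $h\in\mathcal C^\circ$. The added index thus belongs to $\mathcal T$.

If the loop for $i$ ends with $i\notin S$, then $H_{\mathcal D}\ge G_S\ge L$ on $\mathcal B_i$, so $i\notin\mathcal T$. Hence $S=\mathcal T$ at termination. For $j\notin\mathcal T$, the sign of $1-m_j$ on $\mathcal C^\circ$ is its sign at $f_0$, which identifies $\mathcal U$.

Each test minimizes $G_S$ over $\mathcal B_i$, an LP of the stated size. It either enlarges $S$ or ends the loop for $i$. Each ray shooting, with the update of $G_S$, costs $O(nd)$. ■

**Proof (of Prop. 14)** Let $\ell(f)$ be the expected slack, and let $e:=1-yf_*(x)$. For each class, describe $x$ by $e$ and by its projection on the hyperplane $\{e=0\}$. The volume element is $\mathrm de$ times surface area, divided by $\|w_*\|$. The densities are uniformly continuous with compact support. So, for every continuous $\phi\ge0$ and $r\downarrow0$,

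$$P\big(|e|\le r\phi(x)\big)=2r\int\phi\,\mathrm d\nu+o(r).\tag{9}$$

Fix $v\in\mathbb R^{d+1}$ and put $\delta:=y\tilde x^Tv$. For $e\ne0$,

$$(e-r\delta)_+-e_+=-r\delta\,\mathbf 1\{e>0\}+|e-r\delta|\,\mathbf 1\{e\text{ lies between }0\text{ and }r\delta\}.$$

The first term has zero mean, because $\ell$ is differentiable at its minimizer $f_*$. Integrating the second in the same coordinates gives

$$\ell(f_*+rv)-\ell(f_*)=\tfrac12r^2\,v^TQv+o(r^2).\tag{10}$$

Now set $r:=\sqrt{\Gamma_n/n}$ and

$$Z_n(v):=\big(H_{\mathcal D}(f_*+rv)-H_{\mathcal D}(f_*)\big)/\Gamma_n.$$

By (10), the mean of $Z_n(v)$ tends to $\frac12v^TQv$. Its variance is $O(nr^2/\Gamma_n^2)=O(1/\Gamma_n)$. The convexity lemma of [16] states that random convex functions converging pointwise in probability to a finite deterministic function converge in probability uniformly on compact sets. It applies to $Z_n$.

Let $\mathcal W:=\{v\mid v^TQv\le2\}$ and $0<\eta<1$. With probability tending to one, $Z_n>1$ on the boundary of $(1+\eta)\mathcal W$. Since $Z_n(0)=0$, convexity then gives $Z_n>1$ outside this set. It follows that $\min Z_n\le0$ tends to zero in probability. Since $\mathcal C^\circ=f_*+r\{Z_n<1+\min Z_n\}$, with probability tending to one

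$$f_*+(1-\eta)r\mathcal W\ \subseteq\ \mathcal C^\circ\ \subseteq\ \mathcal C\ \subseteq\ f_*+(1+\eta)r\mathcal W.$$

For large $n$ the outer set contains no constant classifier, so $L<2n_0$.

For $\lambda>0$, the hyperplane $\mathcal B_j$ meets $f_*+\lambda r\mathcal W$ exactly when

$$|1-m_j(f_*)|\le\lambda r\sqrt{2\,\tilde x_j^TQ^{-1}\tilde x_j}.$$

The number of such $j$ is binomial. By (9), its mean is asymptotic to $\lambda\sqrt{8n\Gamma_n}\int\sqrt{\tilde x^TQ^{-1}\tilde x}\,\mathrm d\nu$. The mean diverges, so the ratio of the count to its mean tends to one in probability. Taking $\lambda=1\pm\eta$ and letting $\eta\downarrow0$ gives the first limit. The upper bound follows from the Cauchy–Schwarz inequality and $\int\tilde x^TQ^{-1}\tilde x\,\mathrm d\nu=d+1$.

Finally, when $f_*\in\mathcal C^\circ$, the set $\mathcal U$ differs from the set of violators of $f_*$ by at most $|\mathcal T|$ examples. The law of large numbers gives the second limit. It is positive because $p_+$ is positive near a point of $\{f_*=1\}$. ■

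**Proof (of Prop. 16)** If (3) holds, Lemma 5 attains the obvious lower bound $H_{\mathcal D}(f)$.

Suppose that (3) fails. By Lemma 5, every $\mathcal E$ that makes $f$ optimal contains a violator. One class of $\mathcal D\cup\mathcal E$ then has at least $M(f)$ violators. The necessity part of the lemma, applied to $\mathcal D\cup\mathcal E$ with nothing added, gives $H_{\mathcal D\cup\mathcal E}(f)\ge2M(f)-\|w\|^2/C$.

To attain this bound, note that the failure of (3) implies $\sigma<M(f)$. Add one example with slack $2(M(f)-\sigma)$ to a class with the fewest violators. Choose its component orthogonal to $w$ so that the new $g$ is zero. The new value of $\sigma$ is $M(f)$, and neither class has more than $M(f)$ violators. Now (3) holds, and Lemma 5 completes $\mathcal E$ without further slack.

The last assertion follows because, by Assumption 2, total slack at most $L$ forces $w\neq0$. ■

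**Proof (of Prop. 17)** In the hitting set problem one is given non-empty sets $S_1,\dots,S_p$ with union $\{1,\dots,q\}$, and seeks the least size $k^*$ of a set meeting all of them. The problem is equivalent to set cover, and approximating $k^*$ within any constant factor is NP-hard [17].

Let $d=q$ and $C=4q^3$. Write $e_l$ for the unit vectors and $\mathbf 1_S$ for indicator vectors. The dataset $\mathcal D$ consists of:

- $q+1$ copies of $(0,+1)$, one of which is example $i$;
- the examples $(-e_l,+1)$, for $l=1,\dots,q$;
- $q+1$ copies of $(-2\cdot\mathbf 1_S,-1)$ for each given set $S$.

It is separated by $w=(2,\dots,2)$, $b=3$, and it has $n_0\ge q+1$.

(a) *Upper bound.* Let $A$ be a hitting set of size $k^*$, and take $f=(\mathbf 1_A,1)$. Then $m_i(f)=1$. The violators are the examples $-e_l$ with $l\in A$, each with slack 1. Hence $H_{\mathcal D}(f)=M(f)=k^*$, and $\Lambda_C(f)\le2k^*$.

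(b) *Lower bound.* Let $f$ satisfy $w\neq0$, $m_i(f)=b\le1$ and $\Lambda_C(f)\le2q$. By Prop. 16, $H_{\mathcal D}(f)\le2q$.

For each given $S$, the slacks at $0$ and at $-2\cdot\mathbf 1_S$ sum to at least $2-2\sum_{l\in S}w_l$. There are $q+1$ copies of both examples, so $\sum_{l\in S}w_l>0$. Thus $A:=\{l\mid w_l>0\}$ is a hitting set.

For $l\in A$, the example $-e_l$ has slack $1-b+w_l\ge w_l>0$. Hence $N^+\ge k^*$ and $\sum_{l\in A}w_l\le2q$. Every index belongs to a set on which $w$ has positive sum, so $|w_l|\le2q$ for all $l$. Therefore $\|w\|^2\le C$. In both cases of its definition,

$$\Lambda_C(f)\ge2N^+-\|w\|^2/C\ge2k^*-1.$$

Since $k^*\le q$, parts (a) and (b) give $2k^*-1\le\tau_i^C\le2k^*$. This proves the approximation claim. For an integer $1\le k\le q$, the budget $L=2k$ satisfies Assumption 2, and example $i$ is a $C$-PSV exactly when $k^*\le k$. ■
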